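# Projection complexity of symmetric norms in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a known norm over an affine subspace of $R^m$ that is accessible only through orthogonal projections. Nesterov's smoothing scheme works in this model, and its efficiency estimate depends on the asphericity $\alpha$ of the norm. We ask which parameter governs the best possible scheme for a given norm. For every norm invariant under permutations and sign changes, the best approximation factor attainable with $k\le m$ projections is $1+1/(k\alpha_k)$, up to absolute constant factors. Here $\alpha_k$ is an asphericity measured on vectors spread over at least $k$ coordinates. We prove analogues for spectral norms of symmetric matrices and, with a logarithmic loss, for sign-invariant norms. For the $\ell_p$-norm with fixed $2<p<\infty$, and for its dual, relative accuracy $\delta\le 1/2$ requires $\Theta(\min\{m,(m/\delta)^{(p-2)/(3p-2)}\})$ projections. Our methods are deterministic, and the lower bounds allow randomization. Only projections are counted.

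**Keywords:** Convex optimization, relative accuracy, oracle complexity, lower bounds, symmetric norms, least squares.

## 1 Introduction

**Motivation.** Nesterov [11] considered the problem $\min\{F(Ax):Cx=b\}$ with a simple homogeneous convex function $F$. If $\gamma_0|v|\le F(v)\le\gamma_1|v|$ and $\alpha=\gamma_0/\gamma_1$, his scheme reaches relative accuracy $\delta\in(0,1)$ in $O(\frac1{\alpha\delta}(1+\ln\frac1\alpha))$ iterations. Richtárik [12] reduced the logarithmic overhead. An iteration uses $A$ and $C$ only to solve a least-squares problem whose matrix never changes. In other words, it projects a vector onto a fixed subspace.

Is $\alpha$ the true measure of difficulty of a given function $F$ for methods of this kind? We answer this question for all symmetric norms. The answer is negative in general, but a simple modification of $\alpha$ is correct up to absolute constants. For spectral norms of matrices at constant accuracy, $\alpha$ itself is correct.

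The closest earlier results concern particular norms. Karmarkar, O'Carroll and Sidford [7] solve ball–simplex and simplex–simplex games with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. For the $\ell_\infty$-norm this corresponds to $\tilde O(m^{1/3}\delta^{-2/3})$ projections. Nearly matching lower bounds for these games are due to Kornowski and Shamir [9] in the deterministic case, and to Wu and Fang [14] in the randomized case. Related gains from the geometry of $\ell_p$-balls appear in black-box optimization [3].

For $\ell_p$-regression with $p>2$, Adil, Kyng, Peng and Sachdeva [1] use $\tilde O(m^{(p-2)/(3p-2)}\ln\frac1\delta)$ least-squares problems with *changing* weights. In [6], $m$ is replaced by the number of variables. We show that the same power of $m$ is attainable without changing the weights, and that it is optimal under this restriction. We also find the exact price of the restriction in terms of $\delta$.

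All our estimates concern the number of projections. Auxiliary convex problems that do not involve the unknown subspace are assumed to be solved exactly. We claim no improvement in arithmetic cost.

**Contents.** Section 2 describes the model and the parameters $\alpha_k$. Section 3 gives a method whose relative accuracy after $k$ projections is $O(1/(k\alpha_k))$ for any norm. Section 4 proves a general lower bound. In Section 5 we match these bounds for symmetric, absolute and spectral norms. The main result is Theorem 3. At high accuracy the complexity of an individual norm also depends on its curvature. Section 6 determines it for the $\ell_p$-norms and discusses other examples.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\pi_S$ for the orthogonal projector onto a subspace $S$. For a norm $F$ with dual norm $F^*$, put

$$K=\{v:F(v)\le1\},\qquad Q=\{y:F^*(y)\le1\}=\partial F(0).$$

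A norm on $R^m$, $m\ge2$, is *absolute* if it is invariant under sign changes of the coordinates. Such a norm is monotone in their moduli. It is *symmetric* if it is also invariant under permutations. The indicator vector of a set $J$ is $1_J$.

The letters $c$ and $C$ denote, from now on, positive absolute constants whose values may change. The sign $\asymp$ means equality up to such factors. A subscript shows any further dependence.

## 2 Projection model

Our problem is

$$\text{Find}\quad f^*=\min\{F(v):\ v\in a+L\}.\tag{2.1}$$

The norm $F$ and the point $a$ are known. The linear subspace $L$, with $a\notin L$, is accessible only through the oracle $z\mapsto\pi_Lz$. In the setting of [11], $a+L$ is the image of the feasible set under $A$, and an iteration of the smoothing scheme needs one call.

Let $\delta_k(F)$ be the infimum of all $\delta\ge0$ with the following property. Some randomized method makes at most $k$ calls and, for every pair $(a,L)$, returns with probability at least $2/3$ a point $v\in a+L$ with $F(v)\le(1+\delta)f^*$. Put

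$$N(F,\delta)=\min\{k\ge1:\ \delta_k(F)\le\delta\}.$$

Since $m$ calls reveal $L$, we have $N(F,\delta)\le m$.

For $1\le k\le m$, define

$$D_k=\{\theta:\ |\theta|\le1,\ \|\theta\|_\infty\le k^{-1/2}\},\qquad r_k(F)=\max_{\theta\in D_k}F(\theta),\qquad \alpha_k=\alpha_k(F)=\frac1{r_k(F)\,r_k(F^*)}.$$

Then $\alpha_1=\alpha$. For $k\le j$ we have $\sqrt{k/j}\,D_k\subseteq D_j\subseteq D_k$, and therefore

$$\alpha_k\le\alpha_j\le\tfrac jk\,\alpha_k.\tag{2.2}$$

**Example 1** *Let $2\le p\le\infty$, $\frac1p+\frac1q=1$ and $\epsilon=\frac12-\frac1p$. Then $r_k(\|\cdot\|_p)=k^{-\epsilon}$ and $r_k(\|\cdot\|_q)=m^\epsilon$. Both norms have $\alpha_k=(k/m)^\epsilon$.* □

For symmetric norms, it suffices to look at vectors whose $k$ largest entries are equal.

**Lemma 1** *Let $F$ be symmetric. There is $x\in K$ with*

$$x^{(1)}=\dots=x^{(k)}\ge x^{(k+1)}\ge\dots\ge x^{(m)}\ge0,\qquad |x|\ge r_k(F^*)/\sqrt2 .$$

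*Moreover, $1/\alpha_k\le2\sqrt{m/k}$.*

**Proof:** Choose $\theta\in D_k$ and a nonnegative nonincreasing $z\in K$ with $\langle\theta,z\rangle=r_k(F^*)$. Replace the first $k$ entries of $z$ by their mean $h$. The resulting vector $x$ is an average of permutations of $z$, so $x\in K$. Also,

$$\langle\theta,z\rangle\le\sqrt k\,h+\Big[\sum_{i>k}(z^{(i)})^2\Big]^{1/2}\le\sqrt2\,|x|.$$

Construct $y\in Q$ in the same way. Both $x$ and $y$ are nonnegative combinations of the unit vectors $i^{-1/2}1_{\{1,\dots,i\}}$, $k\le i\le m$. All inner products between these unit vectors are at least $\sqrt{k/m}$. Hence

$$1\ge\langle x,y\rangle\ge\sqrt{k/m}\,|x||y|\ge\sqrt{k/m}\,/(2\alpha_k).\qquad\square$$

## 3 Subspace method with freezing

The method maintains subspaces $U\subseteq L$ and $V\subseteq L^\perp$, initially zero. To *learn* a vector $z$ means to call the oracle, add $\pi_Lz$ to $U$, and add $z-\pi_Lz$ to $V$. The unexplored subspace $W=(U+V)^\perp$ is orthogonal to all learned vectors.

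Once $a$ is learned, the values

$$\underline f=\min_{v\in a+U+W}F(v),\qquad \bar f=\min_{v\in a+U}F(v)$$

satisfy $0<\underline f\le f^*\le\bar f$. We call $\Delta=\bar f/\underline f-1$ the *gap*. The following scheme has a parameter $\mu>0$.

> **Method $M_k(\mu)$** (3.1)
>
> Learn $a$. Set $\theta:=0$.
>
> **for** $t:=1$ **to** $k$ **do**
>
> 1. Find a minimizer $v$ of $F^2(v)+\mu|\pi_Wv|^2$ on $a+U+W$.
> 2. Set $w:=\pi_Wv$. If $w=0$, leave the loop.
> 3. Set $u_t:=w/|w|$ and $\theta:=\theta+u_t$. Learn $u_t$.
> 4. Learn the vectors prescribed by a freezing rule.
>
> **Output:** a minimizer of $F$ on $a+U$.

The vectors $u_t$ are orthonormal under any freezing rule, and the output has relative accuracy $\Delta$. At termination, choose $x$ and, by duality, $y$ such that

$$x\in K,\quad \underline f\,x\in a+V^\perp,\qquad y\in Q\cap U^\perp,\quad\langle y,a\rangle=\bar f.\tag{3.2}$$

**Lemma 2** *If the method leaves the loop in Step 2, then $\Delta=0$. Otherwise, the final gap satisfies*

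$$\langle u_t,\mu x-y\rangle\ge2\sqrt{\mu\Delta},\qquad t=1,\dots,k.\tag{3.3}$$

*In particular, let $\langle\theta,x\rangle\le R\sqrt k$ and $-\langle\theta,y\rangle\le R'\sqrt k$, where $R,R'>0$ and $\mu=R'/R$. Then $\Delta\le RR'/k$.*

**Proof:** By homogeneity we may assume that the final value $\underline f$ equals one. Consider iteration $t$, with current subspaces $U_t$ and $V_t$, and put $\phi=F(v)$.

By optimality of $v$, there is $g\in\partial F(v)$ with $\phi g+\mu w\in V_t$. Since $V_t\subseteq V$, the vector $x-v$ is orthogonal to $V_t$. Using $\langle g,v\rangle=\phi$, $\langle g,x\rangle\le1$ and $\langle w,v\rangle=|w|^2$, we get

$$\mu\langle w,x\rangle\ge\phi^2-\phi+\mu|w|^2.$$

Further, $v-w\in a+U_t$ and $y\perp U_t$. Therefore

$$\phi\ge\langle y,v\rangle=1+\Delta+\langle y,w\rangle.$$

Together these inequalities give

$$\langle w,\mu x-y\rangle\ge(\phi-1)^2+\Delta+\mu|w|^2.$$

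If $w=0$, then $\Delta=0$. Otherwise, divide by $|w|$ and use $\Delta+\mu|w|^2\ge2|w|\sqrt{\mu\Delta}$. This proves (3.3). Summation over $t$ gives $2k\sqrt{\mu\Delta}\le2R'\sqrt k$, which is the last statement. □

It remains to keep $\theta$ spread out. We use the following rule.

> **Coordinate freezing.** Learn $e_i$ the first time that $|\theta^{(i)}|\ge1$.

Freezing coordinates at a threshold is a standard device of discrepancy theory (see [10]). Its role here resembles that of width reduction in [4], but the metric does not change.

**Theorem 1** *Let $F$ be any norm on $R^m$ and $1\le k\le m$. With coordinate freezing and $\mu=r_k(F)/r_k(F^*)$, method (3.1) makes at most $2k+1$ calls and ends with $\Delta\le4/(k\alpha_k)$. Consequently,*

$$\delta_k(F)\le\frac{64}{k\alpha_k}.\tag{3.4}$$

**Proof:** Once $e_i$ is learned, all later vectors $u_t$ are orthogonal to it, so $\theta^{(i)}$ stops changing. One step changes a coordinate by at most one. Hence $\|\theta\|_\infty\le2$. Since $|\theta|^2\le k$, at most $k$ coordinates are frozen, and

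$$\theta\in2\sqrt k\,D_k.\tag{3.5}$$

Now apply Lemma 2 with $R=2r_k(F^*)$ and $R'=2r_k(F)$.

For $k\ge3$, inequality (3.4) follows from (2.2) by running $\lfloor(k-1)/2\rfloor\ge k/4$ iterations. For $k\le2$, return $a-\pi_La$. This is the shortest feasible vector, so its value is at most $f^*/\alpha$. □

## 4 Lower complexity bounds

Our lower bounds come from the difficulty of finding the dimension of a random subspace. As in [2], we use the fact that its unexplored part remains uniformly distributed after adaptive queries.

**Theorem 2** *Let $k\ge1$ and $d=50k$. Let $H$ be a subspace, and let $E_1\subseteq H$ and $E_2\subseteq H^\perp$ have dimension $d$. Assume that a point $\bar v$ and numbers $r,r'>0$ and $\tau$ satisfy two conditions.*

1. *For each $\xi\in E_1$ with $|\xi|\le r$, there is $x\in H$ with $\pi_{E_1}x=\xi$ and $\bar v+x\in K$.*
2. *For each $\eta\in E_2$ with $|\eta|\le r'$, there is $y\in Q\cap H^\perp$ with $\pi_{E_2}y=\eta$ and $\langle y,\bar v\rangle\ge\tau$.*

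*Then*

$$1+\delta_k(F)\ge\tau+\frac{rr'}{51\,d}.\tag{4.1}$$

**Proof:** Put $S=E_1\oplus E_2$ and $a=\bar v+b$, where $b\in E_2$ and $|b|=r/\sqrt{10d}$. Choose the sign of $b$ so that $\pi_Sa\ne0$. Let

$$L=(H\cap E_1^\perp)\oplus L',$$

where $L'$ is a uniformly random subspace of $S$ of dimension $d+1$ or $d-1$. In both cases $a\notin L$ almost surely.

*Dimension $d+1$.* Represent $L'$ as the range of a standard Gaussian matrix with two $d\times(d+1)$ blocks $G_1$ and $G_2$, corresponding to $E_1$ and $E_2$. Put $z=G_2^T(G_2G_2^T)^{-1}b$. Then $\xi=-G_1z$ belongs to $E_1\cap(b+L')$.

By the inverse Wishart law, $|z|^2$ is distributed as $|b|^2/\chi_2^2$. Hence $|\xi|^2$ is distributed as $|b|^2\chi_d^2/\chi_2^2$, with independent chi-square variables. Since $\Pr(\chi_2^2<s)\le s/2$, we obtain $\Pr(|\xi|>r)\le1/20$.

If $|\xi|\le r$, the point $\bar v+x$ from Condition 1 lies in $a+L$. Thus $f^*\le1$ with probability at least $19/20$.

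*Dimension $d-1$.* Now $\pi_{E_2}L'$ is a uniformly random hyperplane of $E_2$. Let $\nu$ be its unit normal with $\langle\nu,b\rangle\ge0$. A coordinate of a uniform unit vector in $R^d$ has density at most $\sqrt{d/(2\pi)}$. Therefore $\langle\nu,b\rangle\ge|b|/(16\sqrt d)$ with probability at least $19/20$.

Condition 2 with $\eta=r'\nu$ gives $y\in Q\cap L^\perp$. On the above event,

$$f^*\ge\langle y,a\rangle\ge\tau+\frac{rr'}{16\sqrt{10}\,d}\ge\tau+\frac{rr'}{51d}.$$

*Comparison of the transcripts.* A call of $\pi_L$ can be simulated by one call of $\pi_{L'}$. The latter operator is already known on the span of earlier queries and answers. So we may assume that there are exactly $k$ queries, each a unit vector of $S$ orthogonal to this span.

After $j$ queries the span has dimension $2j$. By rotational invariance, the part of $L'$ in its orthogonal complement is conditionally uniform, of dimension $d-j\pm1$. The answer to the next query $e$ has the form

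$$\beta e+\sqrt{\beta(1-\beta)}\,e'.$$

Here $e'$ is a uniform unit vector orthogonal to $e$ and to the known span, and it is independent of $\beta$. Put $s=(d-j-1)/2$. The law of $\beta$ is $\mathrm{Beta}(s+1,s)$ in the first case and $\mathrm{Beta}(s,s+1)$ in the second. The Kullback–Leibler divergence between these laws is

$$\mathbb E\ln\frac\beta{1-\beta}=\psi(s+1)-\psi(s)=\frac1s,$$

where $\psi$ is the digamma function. By the chain rule, the divergence between the transcripts, including the random seed, is at most $2k/(d-k)=2/49$. By Pinsker's inequality, their total variation distance is at most $1/7$.

Suppose that a method guarantees a factor $1+\delta$ smaller than the right-hand side of (4.1). Consider the event that its output $v$ has $F(v)\le1+\delta$. Its probability is at least $\frac23-\frac1{20}$ in the first case and at most $\frac13+\frac1{20}$ in the second. The difference $\frac7{30}$ exceeds $\frac17$, a contradiction. □

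For vector norms we verify the conditions by inscribing cubes.

**Corollary 1** *Let the $200k$ vectors $g_i,h_i$, $i=1,\dots,100k$, be pairwise orthogonal, with $|g_i|\ge\rho>0$ and $|h_i|\ge\rho'>0$. Let $\bar v$ and $\bar y$ be orthogonal to all of them. Assume that*

$$\bar v+\sum_it_ig_i\in K,\qquad\bar y+\sum_it_ih_i\in Q\qquad\text{whenever all }|t_i|\le1.$$

*Then $1+\delta_k(F)\ge\langle\bar y,\bar v\rangle+c\rho\rho'$. The same bound holds for $F^*$.*

**Proof:** Shrink the vectors to lengths $\rho$ and $\rho'$, and put $d=50k$. By Kashin's theorem [8], $R^{2d}$ has a $d$-dimensional subspace on which $\|z\|_1\ge c\sqrt d\,|z|$. Comparing support functions, we see that the projection of $[-1,1]^{2d}$ onto this subspace contains the ball of radius $c\sqrt d$ about the origin.

Thus Theorem 2 applies with $H=\mathrm{span}\{g_i\}$, $r=c\rho\sqrt d$, $r'=c\rho'\sqrt d$ and $\tau=\langle\bar y,\bar v\rangle$. The assumptions are symmetric in $K$ and $Q$. □

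To construct the cubes we use a simple splitting property.

**Lemma 3** *Let $j$ be even and $0<\|x\|_\infty\le|x|/\sqrt j$. There are $j/2$ disjoint sets of coordinates on each of which $x$ has length at least $|x|/\sqrt j$.*

**Proof:** Add coordinates to a set until its squared length reaches $|x|^2/j$, and then start a new set. Each completed set has squared length below $2|x|^2/j$. Hence at least $j/2$ sets are completed. □

## 5 Complexity of invariant norms

### 5.1 Symmetric norms

**Theorem 3** *Let $F$ be a symmetric norm on $R^m$.*

*1. For all $1\le k\le m$,*

$$1+\delta_k(F)\asymp1+\frac1{k\,\alpha_k(F)}.\tag{5.1}$$

*2. There is a norm $\tilde F$, not necessarily symmetric, such that $\frac12F\le\tilde F\le2F$ and*

$$\delta_k(\tilde F)\asymp\frac1{k\,\alpha_k(F)}\qquad\text{for all }1\le k\le m/600.$$

**Proof:** The upper bounds follow from (3.4), since $\alpha_k(\tilde F)\ge\frac14\alpha_k(F)$. If $k>m/600$, the right-hand side of (5.1) is bounded by Lemma 1. So assume that $j=600k\le m$.

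Apply Lemma 1 with parameter $j$, and then Lemma 3. We obtain a vector of $K$ with $300k$ disjoint pieces, each of length at least $r_j(F^*)/\sqrt{2j}$. Keep the $100k$ pieces with the smallest supports. They occupy at most $m/3$ coordinates. By symmetry we can move them into $I=\{1,\dots,\lfloor m/3\rfloor\}$. Call them $g_i$.

In the same way, construct pieces $h_i$ of a vector of $Q$, of length at least $r_j(F)/\sqrt{2j}$. Place them in the set $J$ of the next $\lfloor m/3\rfloor$ coordinates. By monotonicity, Corollary 1 applies with $\bar v=\bar y=0$. Together with (2.2), it gives

$$1+\delta_k(F)\ge\frac c{k\alpha_k}.$$

Since $\delta_k(F)\ge0$, this proves (5.1).

For the second statement, let $P'$ and $P''$ be the coordinate projectors onto $J$ and $\{m\}$. Neither increases $F$. Hence the norm

$$\tilde F(v)=\max\{\tfrac12F(v),\ F(P'v)+F(P''v)\}\tag{5.2}$$

lies between $\frac12F$ and $2F$. Put $\bar v=e_m/F(e_m)$ and $\bar y=F(e_m)e_m$.

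If $x\in K$ and $P'x=P''x=0$, then $\tilde F(\bar v+x)\le1$. If $y\in Q$ and $y=P'y$, then for all $v$,

$$\langle\bar y+y,v\rangle\le F(P''v)+F(P'v)\le\tilde F(v).$$

Thus Corollary 1 applies to $\tilde F$ with the same vectors $g_i,h_i$ and with $\langle\bar y,\bar v\rangle=1$. □

The change of norm in the second statement cannot be avoided in general. For the Euclidean norm, one call solves the problem exactly.

**Corollary 2** *Let $F$ be symmetric and $k^*=\min\{k:k\alpha_k\ge1\}$. For every fixed $\delta>0$ we have $N(F,\delta)\asymp_\delta k^*$.*

**Proof:** The index $k^*\le m$ exists by Lemma 1. By (2.2), $k\alpha_k\ge k/k^*$ for $k\ge k^*$, and $k\alpha_k\le k/(k^*-1)$ for $k<k^*$. It remains to use (3.4), (5.1) and the bounds $1\le N\le m$. □

### 5.2 Absolute norms

Without permutation invariance, a few exceptional coordinates may spoil $\alpha_k$, although they are cheap to learn. We therefore use another parameter. Let $\sigma_k(K)$ be the largest Euclidean distance from a point of $K$ to the set of vectors with at most $k$ nonzero entries. Put

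$$\kappa_k=\sigma_k(K)\,\sigma_k(Q).$$

Note that $\kappa_0=1/\alpha$.

**Theorem 4** *Let $F$ be an absolute norm on $R^m$ and $1\le k<m$. Then*

$$\delta_{6k}(F)\le49(1+\ln k)^2\,\frac{\kappa_k}k,\qquad 1+\delta_k(F)\ge c\,\frac{\kappa_{800k}}k.$$

**Proof:** Put $\sigma=\sigma_k(K)>0$ and $\beta=3\sigma\sqrt k$. Take a maximal family of disjoint nonempty sets $J_l$ with

$$|J_l|\le k,\qquad\frac\beta{|J_l|}1_{J_l}\in K.$$

Their union $J$ has fewer than $2k$ elements. Otherwise, some subfamily has a union $J'$ of size $s\in[2k,3k)$, and by convexity $\frac\beta s1_{J'}\in K$. The distance from this point to the $k$-sparse vectors is at least $\beta\sqrt k/s>\sigma$, which is impossible.

Learn all $e_i$, $i\in J$, and run (3.1) with coordinate freezing. Then $\theta$ vanishes on $J$. For $x\in K$ and $i\le k$, the $i$th largest modulus of $x$ outside $J$ is below $\beta/i$, by maximality of the family. The other entries outside $J$ have total length at most $\sigma$. Therefore

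$$\langle\theta,x\rangle\le2\beta(1+\ln k)+\sigma\sqrt k\le7\sigma(1+\ln k)\sqrt k.$$

Before the run, treat $Q$ in the same way. The total number of calls is at most $6k$, and Lemma 2 gives the upper bound.

For the lower bound, put $j=800k$. We may assume that $j<m$, since otherwise $\kappa_j=0$. Take $x\in K$ attaining $\sigma_j(K)$. Either its $j$ largest moduli are all at least $\sigma_j(K)/\sqrt j$, or Lemma 3 applies to the remaining part of $x$. In both cases $x$ has $400k$ disjoint pieces of length at least $\sigma_j(K)/\sqrt j$. Construct such pieces for $Q$ too.

Assign each coordinate independently to the primal or the dual side, with equal probabilities. A piece keeps at least half of its squared length on its own side with probability at least $1/2$. These events are independent for pieces of the same vector. By Hoeffding's inequality, with positive probability both vectors have at least $100k$ such pieces. Restrict these pieces to their sides and apply Corollary 1 with $\bar v=\bar y=0$. □

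### 5.3 Spectral norms

Consider (2.1) in the space of symmetric $n\times n$ matrices with the Frobenius metric. Let $F(X)=G(\lambda(X))$, where $G$ is a symmetric norm and $\lambda(X)$ is the vector of eigenvalues. Then $F^*(X)=G^*(\lambda(X))$.

We need the following deviation inequality [13, Theorem 11.1.5]. If a seminorm satisfies $\varphi(\cdot)\le b|\cdot|$, and $\Gamma$ is a standard Gaussian matrix with $d$ columns, then

$$\mathbb E\sup_{|z|=1}|\varphi(\Gamma z)-\mathbb E\varphi(\Gamma z)|\le Cb\sqrt d.\tag{5.3}$$

**Theorem 5** *Let $1\le k\le n^2$ and $j=\lceil k/n\rceil$. Then*

$$\delta_k(F)\le\frac C{k\,\alpha_j(G)},\qquad1+\delta_k(F)\ge\frac c{k\,\alpha_j(G)}.$$

*Moreover, some norm $\tilde F$ with $\frac12F\le\tilde F\le2F$ has $\delta_k(\tilde F)\asymp1/(k\alpha_j(G))$ for all $1\le k\le cn^2$.*

**Proof:** *Upper bounds.* Run (3.1) for $k$ iterations. If $k\le n$, use no freezing. If $k>n$, put $h=\sqrt{k/j}\ge1$. After each step, diagonalize $\theta$ on the orthogonal complement of the frozen eigenvectors. Freeze each eigenvector $z$ whose eigenvalue has modulus at least $h$, by learning the $n$ matrices $ze_i^T+e_iz^T$.

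All later directions satisfy $u_tz=0$, so $z$ keeps its eigenvalue. All eigenvalues therefore have modulus at most $h+1\le2h$. At most $k/h^2=j$ eigenvectors are frozen, at a cost of $nj\le2k$ calls.

In both cases $\lambda(\theta)\in2\sqrt kD_j$. By Lemma 2, $3k+1$ calls give $\Delta\le4/(k\alpha_j(G))$. For a norm within a factor of two of $F$, the constants $R$ and $R'$ at most double. We pass from $3k+1$ calls to $k$ calls as in Theorem 1.

*Lower bounds.* Put $s=\lfloor n/5\rfloor$, $d=50k$ and $l=C_0j$, where $C_0$ is a large absolute integer. If $l>s$, then $1/\alpha_j(G)\le C$ by Lemma 1, and the bound for $F$ is trivial. This case does not occur for $1\le k\le cn^2$ with small $c$. So assume that $l\le s$.

Apply Lemma 1 to $G$ with parameter $l$, and keep the first $s$ entries. The resulting vector $x$ satisfies

$$G(x)\le1,\qquad|x|\ge c\,r_l(G^*),\qquad\|x\|_\infty\le|x|/\sqrt l.$$

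Let $X$ be the $s\times s$ diagonal matrix with these entries, and let $\mathcal B=\{XO:\|O\|_{op}\le1\}$. The support function of $\mathcal B$ at a point $XZ$ is the nuclear norm $\varphi_1(Z)=\|X^2Z\|_{nuc}$. Put also $\varphi_2(Z)=|XZ|$. Then

$$\varphi_1(Z)\le\frac{|x|^2}{\sqrt l}|Z|,\qquad\varphi_2(Z)\le\frac{|x|}{\sqrt l}|Z|.$$

For a standard Gaussian $s\times s$ matrix $Z$, the mean of $(ZZ^T)^{1/2}$ is a multiple of the identity, with coefficient $\frac1s\mathbb E\|Z\|_{nuc}\ge c\sqrt s$. Hence

$$\mathbb E\varphi_1(Z)\ge\mathbb E\operatorname{tr}\big(X^2(ZZ^T)^{1/2}\big)\ge c|x|^2\sqrt s,\qquad\mathbb E\varphi_2(Z)\le|x|\sqrt s.$$

Note that $d/l\le500s/C_0$. For large $C_0$, inequality (5.3) and Markov's inequality give a linear map $\Gamma:R^d\to R^{s\times s}$ such that

$$\varphi_1(\Gamma z)\ge c|x|^2\sqrt s\,|z|,\qquad\varphi_2(\Gamma z)\le C|x|\sqrt s\,|z|\qquad\text{for all }z.$$

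The matrices $X\Gamma z$ thus form a $d$-dimensional subspace. The projection of $\mathcal B$ onto it contains the ball of radius $c|x|$ about the origin.

Choose four disjoint blocks of $s$ indices, none containing $n$. Let $H$ consist of the symmetric matrices supported on the blocks $(1,2)$ and $(2,1)$. The singular values of $B\in\mathcal B$ do not exceed the corresponding entries of $x$. So the matrix of $H$ with $(1,2)$-block $\frac12B$ belongs to $K$. This verifies Condition 1 of Theorem 2 with $\bar v=0$ and $r=c\,r_l(G^*)$.

The same construction for $G^*$ on the blocks $(3,4)$ and $(4,3)$ verifies Condition 2 with $\tau=0$ and $r'=c\,r_l(G)$. The bound for $F$ follows from (4.1) and (2.2).

Finally, define $\tilde F$ by (5.2), where $P'$ keeps the principal submatrix on the third and fourth blocks, and $P''$ keeps the entry $(n,n)$. These compressions do not increase $F$. The argument after (5.2), with $e_ne_n^T$ in place of $e_m$, gives the conditions of Theorem 2 for $\tilde F$ with $\tau=1$. □

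For $k\le n$ we have $j=1$, and Lemma 1 gives $1/\alpha\le2\sqrt n$. Hence every spectral norm satisfies

$$1+\delta_k(F)\asymp1+\frac1{k\alpha},\qquad 1\le k\le n^2.$$

So for these norms at constant accuracy, the scheme of [11] is optimal up to its logarithmic factor.

## 6 Application examples

### 6.1 Regression in the $\ell_p$-norm

For these norms we can find the complexity at every accuracy. Uniform convexity localizes both the primal and the dual solution, and restarts of (3.1) take advantage of this.

**Theorem 6** *Let $2<p<\infty$ and $\frac1p+\frac1q=1$. Let $F$ be $\|\cdot\|_p$ or $\|\cdot\|_q$ on $R^m$. For $0<\delta\le\frac12$,*

$$N(F,\delta)\asymp_p\min\Big\{m,\ \Big(\frac m\delta\Big)^{\frac{p-2}{3p-2}}\Big\}.\tag{6.1}$$

**Proof:** Put $\epsilon=\frac12-\frac1p$. The exponent in (6.1) equals $\epsilon/(1+\epsilon)$, and $k\alpha_k=k^{1+\epsilon}m^{-\epsilon}$.

*Upper bound.* By Theorem 1, $O(m^{\epsilon/(1+\epsilon)})$ calls make the gap at most one. Assume that the current bounds $\underline f_0$ and $\bar f_0$ have gap at most $\eta\le1$. Choose

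$$x_0\in K,\quad\bar f_0x_0\in a+U,\qquad y_0\in Q\cap V,\quad\langle y_0,a\rangle=\underline f_0.$$

Run $k$ more iterations with coordinate freezing, keeping $U$ and $V$ but resetting $\theta$ to zero. Lemma 2 and (3.5) remain valid. In addition, $\theta$ is orthogonal to $x_0$ and $y_0$.

For the final points (3.2), the numbers

$$\langle y_0,x\rangle=\underline f_0/\underline f,\qquad\langle y_0,x_0\rangle=\underline f_0/\bar f_0,\qquad\langle y,x_0\rangle=\bar f/\bar f_0$$

are all at least $1-\eta$. So $F(x+x_0)$ and $F^*(y+y_0)$ are at least $2(1-\eta)$.

We use uniform convexity in the following form [5]. If $1<r<\infty$, $\|z\|_r,\|z'\|_r\le1$ and $\|z+z'\|_r\ge2(1-\eta)$, then $\|z-z'\|_r\le C_r\eta^{1/\max\{2,r\}}$. Thus one of the values $F(x-x_0)$ and $F^*(y-y_0)$ is at most $C_p\eta^{1/p}$, and the other is at most $C_p\eta^{1/2}$. By (3.5),

$$\langle\theta,x\rangle\le2\sqrt k\,r_k(F^*)F(x-x_0),\qquad-\langle\theta,y\rangle\le2\sqrt k\,r_k(F)F^*(y-y_0).$$

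The resulting constants $R$ and $R'$ are known before the run. With $\mu=R'/R$, Lemma 2 gives

$$\Delta\le C_p\,\eta^{1-\epsilon}m^\epsilon k^{-1-\epsilon}.$$

Hence $O_p((m/\eta)^{\epsilon/(1+\epsilon)})$ calls reduce the gap to $\eta/2$. The costs for $\eta=1,\frac12,\frac14,\dots$ form a geometric progression. If their sum exceeds $m$, we learn the whole space instead.

*Lower bound.* Let $k\le m/400$, $j=200k$ and $J=\{1,\dots,j\}$. Choose $100k$ disjoint sets $I_i$ outside $J$, each of size $\lfloor m/j\rfloor$. Put

$$\bar v=(1-\delta)j^{-1/p}1_J,\qquad g_i=(\delta/m)^{1/p}1_{I_i},$$

$$\bar y=(1-\delta)j^{-1/q}1_J,\qquad h_i=(1-\delta)j^{-1/q}\sqrt\delta\,(e_{2i-1}-e_{2i}).$$

If all $|t_i|\le1$, then

$$\Big\|\bar v+\sum_it_ig_i\Big\|_p^p\le(1-\delta)^p+\delta\le1,$$

$$\Big\|\bar y+\sum_it_ih_i\Big\|_q\le j^{\frac1q-\frac12}\Big|\bar y+\sum_it_ih_i\Big|\le(1-\delta)\sqrt{1+\delta}\le1.$$

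Since $\langle\bar y,\bar v\rangle\ge1-2\delta$, Corollary 1 gives, for both norms,

$$\delta_k(F)\ge c\,\delta^{1-\epsilon}m^\epsilon k^{-1-\epsilon}-2\delta.$$

This exceeds $\delta$ whenever $k^{1+\epsilon}<\frac c3(m/\delta)^\epsilon$. □

For example, for $p=4$ the estimate of [11] is $O(m^{1/4}\delta^{-1}\ln m)$. The true number of projections is of the order $\min\{m,(m/\delta)^{1/5}\}$.

### 6.2 Linear programming and truss design

The linear programming and truss problems of [11] use the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$. With $J$ and $I_i$ as above, take

$$\bar v=1_J,\qquad g_i=1_{I_i},\qquad\bar y=\tfrac1j1_J,\qquad h_i=\tfrac1j(e_{2i-1}-e_{2i}).$$

Corollary 1 gives $\delta_k\ge c\sqrt m\,k^{-3/2}$ for both norms and all $k\le m/400$. This bound concerns arbitrary subspaces, not only those arising from trusses.

On the other hand, Lemma 1 and (3.4) give $\delta_k(F)\le128\sqrt m\,k^{-3/2}$ for *every* symmetric norm. Thus, for $0<\delta\le1$, every symmetric norm satisfies

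$$N(F,\delta)\le C\min\{m,\ m^{1/3}\delta^{-2/3}\}.$$

The two norms of [11] attain this order, so they are the hardest symmetric norms.

### 6.3 Sum of the largest residuals

Let $F(v)$ be the sum of the $s$ largest moduli of the entries of $v$. Then $F^*(y)=\max\{\|y\|_\infty,\|y\|_1/s\}$, and

$$\frac1{\alpha_k}=\min\Big\{\sqrt s,\frac s{\sqrt k}\Big\}\cdot\max\Big\{\frac1{\sqrt k},\frac{\sqrt m}s\Big\}.$$

By Corollary 2, for every fixed $\delta>0$,

$$N(F,\delta)\asymp_\delta\max\Big\{s^{1/3},\ \min\{m^{1/3},\sqrt{m/s}\}\Big\}.$$

The complexity is of the order $m^{1/3}$ at both ends, $s=1$ and $s=m$. It falls to $m^{1/5}$ when $s$ is of the order $m^{3/5}$.
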